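\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Lap}{\mathrm{Lap}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Differentially Private Learning of Exponential Distributions:\\
One Histogram Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

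\begin{abstract}
We revisit the task of estimating the rate of $\Exp(\lambda)$ to within a
factor $1\pm\alpha$ under pure $\epsilon$-differential privacy.
Mahpud and Sheffet solve it by a noisy binary search for a quantile.
We give a simpler proof of their main theorem, using no search and no
quantiles. Our learner applies the Laplace mechanism once, to a coarse
histogram that does not depend on $\alpha$, and reads $\lambda$ off the
ratio of two adjacent bins. The analysis needs only Hoeffding's inequality,
the Laplace tail and a union bound. It also gives a smaller sample size,
which we show is optimal up to a constant factor. This corrects the lower
bound stated in their paper.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The exponential distribution is the standard first model for the time until
an event occurs, such as the arrival of a customer, the failure of a
component or the relapse of a patient. Fitting it means estimating one
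number, the rate $\lambda$. When the recorded times belong to people, the
estimate should reveal little about any one of them, and \emph{differential
privacy} (DP) \citep{DMNS06} makes this requirement precise.

The work closest to ours is that of \citet{MS25}. They locate the quantile
$1/\lambda$ by a binary search over a fine grid, and divide the privacy
budget among its rounds. The shortest alternative we know of selects the
quantile with the exponential mechanism \citep{MT07,Smith11}. General tools
are also available for private hypothesis selection \citep{BKSW19} and for
one-parameter exponential families \citep{MSU22}. Our method builds on
three other known ideas. \citet{KV18} estimate a scale parameter to within
a constant factor from the heaviest bin of a noisy histogram with
geometrically growing bins, and \citet[Section~6]{MS25} initialize their
search in this way under approximate DP. Recovering a parameter by
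inverting a noisy probability is familiar from locally private Gaussian
estimation \citep{JKMW19,DR19}. Finally, computing a decay rate from the
counts in two adjacent windows of equal length is known in fluorescence
measurement as rapid lifetime determination \citep{BD89}.

Our goal is a short proof of the main theorem of \citet[Theorem~3.3]{MS25}.
Suppose that $\lambda$ lies in a known interval
$[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, and write
\[
L=\ln(\lambda_{\max}/\lambda_{\min})
\]
throughout. For $\epsilon>0$ and $\alpha,\beta\in(0,1)$, that theorem
provides an $\epsilon$-DP learner whose output lies in
$[(1-\alpha)\lambda,(1+\alpha)\lambda]$ with probability at least
$1-\beta$, given
\begin{equation}\label{eq:MS}
O\!\left(\max\left\{
\frac{\ln(L/\alpha)}{\epsilon\alpha}\ln\frac{L}{\alpha\beta},\
\frac{1}{\alpha^2}\ln\frac{L}{\alpha\beta}\right\}\right)
\end{equation}
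i.i.d.\ samples from $\Exp(\lambda)$.

In Section~\ref{sec:alg} we prove this guarantee with a different learner.
The observation behind it is that the coarse histogram, which
\citet{KV18} and \citet{MS25} use only as a first stage, already determines
$\lambda$ to full accuracy. The masses of $[t,2t)$ and $[2t,3t)$ have ratio
exactly $e^{\lambda t}$ \emph{for every $t$}, so no particular point needs
to be located. Any $t$ for which the second bin has constant mass will do,
and the same histogram shows where to find one. This removes the fine grid,
the adaptive rounds, composition, and the conversion of CDF error into
quantile error. It also avoids the exponential mechanism and the
Dvoretzky--Kiefer--Wolfowitz (DKW) inequality.

Only a constant number of bins can have constant mass, and only those bins
need accuracy of order $\alpha$. The resulting sample size is smaller than
\eqref{eq:MS}, and in some regimes it is smaller than the lower bound
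stated by \citet[Lemma~5.2]{MS25}. In Section~\ref{sec:lower} we identify
the error in that bound and replace it.

Our contributions are therefore these:
\begin{itemize}
\item We prove the guarantee \eqref{eq:MS} from a single use of the Laplace
mechanism. The whole argument is Fact~\ref{fact:bins} and
Section~\ref{sec:alg}.
\item The same proof shows that for $\epsilon\le1$ it suffices to have
\[
O\!\left(\frac{\ln(2/\beta)}{\alpha^2}+\frac{\ln(2/\beta)}{\epsilon\alpha}
+\frac{\ln(2+L)}{\epsilon}\right)
\]
samples. A short remark extends this bound to all $\epsilon$.
\item We show that all three terms are necessary when $\alpha\le1/2$,
$\beta\le1/10$ and $\lambda_{\max}\ge4\lambda_{\min}$.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Differential Privacy}

Two datasets of size $n$ are \emph{neighbors} if they differ in one entry.

\begin{definition}[Differential Privacy]
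An algorithm $\calM$ is \emph{$\epsilon$-DP} if
$\Pr[\calM(D)\in S]\le e^{\epsilon}\Pr[\calM(D')\in S]$ whenever $D,D'$ are
neighbors and $S$ is a measurable set of outputs.
\end{definition}

We write $\Lap(b)$ for the distribution with density $e^{-|z|/b}/(2b)$. If
$Z\sim\Lap(b)$, then $\Pr[|Z|>z]=e^{-z/b}$ for $z\ge0$.

\begin{lemma}[Laplace Mechanism; \citealp{DMNS06}]\label{lem:laplace}
Let $h$ map datasets to $\R^d$, with $\|h(D)-h(D')\|_1\le\Delta$ for all
neighbors $D,D'$. Adding independent $\Lap(\Delta/\epsilon)$ noise to each
coordinate of $h(D)$, and outputting any function of the result, is
$\epsilon$-DP.
\end{lemma}

\subsection{Probabilistic Background}

\begin{lemma}[\citealp{Hoeffding63}]\label{lem:hoeffding}
If $\hat p$ is the average of $n$ independent Bernoulli variables of mean
$p$, then $\Pr[|\hat p-p|>\eta]\le2e^{-2n\eta^2}$ for every $\eta>0$.
\end{lemma}

\subsection{Exponential Distribution}

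Let $f_\lambda(x)=\lambda e^{-\lambda x}$, $x\ge0$, be the density of
$\Exp(\lambda)$, and let $p(I)=\int_I f_\lambda$ be the mass of an interval
$I$. For $t>0$ define the two bins
\[
A_t=[t,2t),\qquad B_t=[2t,3t).
\]

\begin{fact}\label{fact:bins}
For every $t>0$,
\[
p(A_t)=e^{\lambda t}\,p(B_t)
\qquad\text{and}\qquad
\lambda t\,e^{-3\lambda t}\le p(B_t)\le\lambda t .
\]
\end{fact}
\begin{proof}
For the identity, integrate $f_\lambda(x)=e^{\lambda t}f_\lambda(x+t)$ over
$A_t$. For the inequalities, note that $B_t$ has length $t$ and that
$\lambda e^{-3\lambda t}\le f_\lambda\le\lambda$ on it.
\end{proof}

The next fact is not needed for the main theorem. It shows that a
$(1\pm\alpha)$-approximation of the rate gives total variation error at
most $\alpha$, and we use it again for the lower bound.

\begin{fact}\label{fact:tv}
For $r\ge1$ we have $\mathrm{TV}(\Exp(\lambda),\Exp(r\lambda))\le1-1/r$.
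\end{fact}
\begin{proof}
The distance equals $1-\int\min\{f_\lambda,f_{r\lambda}\}$, and both
densities are at least $f_{r\lambda}/r$.
\end{proof}

\section{A Pure Differentially Private Learner for the Exponential
Distribution}
\label{sec:alg}

By Fact~\ref{fact:bins}, $\lambda=\frac1t\ln\frac{p(A_t)}{p(B_t)}$ at every
scale $t$. Our learner evaluates this formula on noisy frequencies.

\subsection{Learning $\lambda$ from Two Adjacent Bins}

We let $t$ run through a geometric progression of ratio $3$. All the bins
$A_t,B_t$ are then disjoint, so together they form one histogram. We use
the scale at which the denominator appears largest.

\begin{algorithm}[ht]
\caption{Private Exponential Learning via One Histogram}
\label{alg:hist}
\begin{algorithmic}
\State \textbf{Input:} samples $x_1,\dots,x_n$, bounds
$0<\lambda_{\min}<\lambda_{\max}$, privacy budget $\epsilon>0$.
\State \textbf{Output:} an estimate $\tilde\lambda$ of the rate.
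\State Let $m=1+\lceil\log_3(\lambda_{\max}/\lambda_{\min})\rceil$ and
$\calT=\{3^k/(6\lambda_{\max}):k=0,\dots,m-1\}$.
\For{each of the $2m$ bins $I\in\{A_s,B_s:s\in\calT\}$, independently,}
  \State $\tilde p(I)\gets\frac1n|\{i:x_i\in I\}|
  +\Lap\big(\frac{2}{\epsilon n}\big)$
\EndFor
\State $t\gets\argmax_{s\in\calT}\tilde p(B_s)$
\State \Return
$\tilde\lambda=\frac1t\big(\ln\tilde p(A_t)-\ln\tilde p(B_t)\big)$, or
$\perp$ if a logarithm is undefined
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Privacy of Algorithm~\ref{alg:hist}]\label{lem:privacy}
Algorithm~\ref{alg:hist} satisfies $\epsilon$-DP.
\end{lemma}
\begin{proof}
The bins are disjoint, so replacing one sample moves the vector of
frequencies by at most $2/n$ in $\ell_1$. Apply Lemma~\ref{lem:laplace}.
\end{proof}

\begin{lemma}[Utility of Algorithm~\ref{alg:hist}]\label{lem:utility}
Let $\alpha,\beta\in(0,1)$, and let the samples be i.i.d.\ from
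$\Exp(\lambda)$ with $\lambda\in[\lambda_{\min},\lambda_{\max}]$. Put
$C=2\cdot300^2$. If
\[
n\ \ge\ C\max\left\{\frac{\ln(72/\beta)}{\alpha\min\{\alpha,\epsilon\}},\
\frac{\ln(12m/\beta)}{\min\{1,\epsilon\}}\right\},
\]
then $|\tilde\lambda-\lambda|\le\alpha\lambda$ with probability at least
$1-\beta$.
\end{lemma}
\begin{proof}
Call a bin $I$ \emph{heavy} if $p(I)\ge1/12$. At most $12$ bins are heavy.

\emph{Sampling and noise error.} For any bin $I$ and any $\gamma>0$,
Lemma~\ref{lem:hoeffding} and the Laplace tail, each at deviation
$\gamma/600$, give
\[
\Pr\!\left[|\tilde p(I)-p(I)|>\tfrac{\gamma}{300}\right]
\le2e^{-n\gamma^2/C}+e^{-n\epsilon\gamma/1200}
\le3e^{-n\gamma\min\{\gamma,\epsilon\}/C}.
\]
Take $\gamma=1$ for all bins and $\gamma=\alpha$ for the heavy ones. Except
with probability at most
$2m\cdot\frac{3\beta}{12m}+12\cdot\frac{3\beta}{72}=\beta$, every bin has
error at most $1/300$ and every heavy bin has error at most $\alpha/300$.
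Assume this from now on.

\emph{The chosen bins are heavy.} The numbers $\lambda s$, $s\in\calT$,
start at or below $1/6$, end at or above $1/6$, and triple at each step. So
some $s\in\calT$ has $\lambda s\in[1/6,1/2]$. The unimodal function
$xe^{-3x}$ exceeds $1/10$ at both ends of this interval, so $p(B_s)>1/10$
by Fact~\ref{fact:bins}. Since $\tilde p(B_t)\ge\tilde p(B_s)$,
\[
p(A_t)\ \ge\ p(B_t)\ \ge\ \tfrac1{10}-\tfrac2{300}.
\]
Hence $p(A_t),p(B_t),\tilde p(A_t),\tilde p(B_t)$ are all at least
$\frac1{10}-\frac3{300}>\frac1{12}$. In particular $A_t$ and $B_t$ are
heavy.

\emph{From bins to parameter accuracy.} The logarithm is $12$-Lipschitz on
$[1/12,\infty)$. Using Fact~\ref{fact:bins} in the first and last steps,
\[
t\,|\tilde\lambda-\lambda|
=\left|\ln\frac{\tilde p(A_t)}{p(A_t)}-\ln\frac{\tilde p(B_t)}{p(B_t)}\right|
\le2\cdot12\cdot\frac{\alpha}{300}
\le\frac{\alpha}{12}
\le\alpha\,p(B_t)
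\le\alpha\lambda t.\qedhere
\]
\end{proof}

We have not tried to optimize $C$. Together the two lemmas give our main
result.

\begin{theorem}\label{thm:main}
For all $\epsilon>0$ and $\alpha,\beta\in(0,1)$, Algorithm~\ref{alg:hist}
is $\epsilon$-DP, and
\begin{equation}\label{eq:main}
O\!\left(\frac{\ln(2/\beta)}{\alpha^2}+\frac{\ln(2/\beta)}{\epsilon\alpha}
+\frac{\ln(2+L)}{\min\{1,\epsilon\}}\right)
\end{equation}
samples suffice for it to return a $(1\pm\alpha)$-approximation of any
$\lambda\in[\lambda_{\min},\lambda_{\max}]$ with probability at least
$1-\beta$. In particular, there is an $\epsilon$-DP learner with the
guarantee \eqref{eq:MS}.
\end{theorem}
\begin{proof}
Since $m\le2+L$, the first claim follows from Lemmas~\ref{lem:privacy}
and~\ref{lem:utility}. For the second, let $K=L/\alpha$. If $K>2$, then
$\ln(2/\beta)\le\ln(K/\beta)$ and $\ln(2+L)\le\ln(2K)\le2\ln(K/\beta)$. So
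\eqref{eq:main} is
$O\big((\frac1{\alpha^2}+\frac1{\epsilon\alpha})\ln\frac K\beta\big)$,
which is within \eqref{eq:MS} because $\ln K>\ln2$. If $K\le2$, then
$\lambda_{\max}/\lambda_{\min}\le e^{2\alpha}\le\frac{1+\alpha}{1-\alpha}$,
and the fixed output $(1+\alpha)\lambda_{\min}$ is accurate without any
samples.
\end{proof}

\begin{remark}
One more tool replaces $\min\{1,\epsilon\}$ by $\epsilon$ in
\eqref{eq:main}. The DKW inequality \citep{Massart90} states that the
empirical CDF of $n$ i.i.d.\ samples is uniformly within $\eta$ of the true
CDF, except with probability at most $2e^{-2n\eta^2}$. With
$\eta=\alpha/1200$ it bounds the sampling errors of all bins by
$\alpha/600$ at once, and the union bound is needed only for the noise. The
first step of the proof of Lemma~\ref{lem:utility} then fails with
probability at most
\[
2e^{-2n(\alpha/1200)^2}+12e^{-n\epsilon\alpha/1200}+2me^{-n\epsilon/1200},
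\]
and the other two steps are unchanged.
\end{remark}

\section{A Matching Lower Bound under Pure Differential Privacy}
\label{sec:lower}

Lemma~5.2 of \citet{MS25} states that every $\epsilon$-DP learner needs
$\Omega\big(\frac1{\epsilon\alpha}\ln\frac{L}{\alpha\beta}\big)$ samples.
Theorem~\ref{thm:main} shows that this is false. For $\epsilon=1$,
$\beta=1/10$ and $L=e^{1/\alpha^2}$, the stated bound is
$\Omega(\alpha^{-3})$, whereas $O(\alpha^{-2})$ samples suffice. Their
packing argument substitutes $\alpha$ for the total variation distance
between any two members of the packing. That step requires an upper bound
of order $\alpha$ on these distances, but only a lower bound is proved, and
widely separated rates are at distance close to $1$.

The correct bound treats nearby and distant rates separately, as
\citet{KV18} do for Gaussians.

\begin{lemma}[Lower Bound]\label{lem:lower}
Let $0<\alpha\le1/2$, $0<\beta\le1/10$ and
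$\lambda_{\max}\ge4\lambda_{\min}$. Suppose that an $\epsilon$-DP algorithm
$\calM$, given $n$ i.i.d.\ samples from $\Exp(\lambda)$, returns a
$(1\pm\alpha)$-approximation of $\lambda$ with probability at least
$1-\beta$ for every $\lambda\in[\lambda_{\min},\lambda_{\max}]$. Then
\[
n\ \ge\ \max\left\{\frac{1}{9\alpha^2}\ln\frac1{4\beta},\
\frac{1}{12\epsilon\alpha}\ln\frac1{4\beta},\
\frac{\ln(2+L)}{\epsilon}\right\}.
\]
\end{lemma}

The arguments are standard and appear in Appendix~\ref{apx:proofs}. For
$\beta\le1/10$ we have $\ln\frac1{4\beta}=\Theta(\ln\frac2\beta)$. In the
range of the lemma, Theorem~\ref{thm:main} and the remark after it are
therefore optimal up to a constant factor, for every $\epsilon>0$.

\section{Conclusion}

A single noisy histogram learns an exponential distribution with an optimal
number of samples, up to a constant factor. Neither $\alpha$ nor $\beta$ is
an input to the algorithm. The proof uses two properties: few bins are
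heavy, and the masses of two adjacent heavy bins determine the rate in a
stable way. It would be interesting to know for which other parametric
families the coarse first stage of a private estimator can serve as the
whole estimator.

\begin{thebibliography}{99}

\bibitem[Acharya et~al.(2021)]{ASZ21}
J.~Acharya, Z.~Sun, and H.~Zhang.
Differentially private Assouad, Fano, and Le Cam.
In \emph{ALT}, 2021. arXiv:2004.06830.

\bibitem[Ballew and Demas(1989)]{BD89}
R.~M. Ballew and J.~N. Demas.
An error analysis of the rapid lifetime determination method for the
evaluation of single exponential decays.
\emph{Analytical Chemistry}, 61(1):30--33, 1989.

\bibitem[Bun et~al.(2019)]{BKSW19}
M.~Bun, G.~Kamath, T.~Steinke, and Z.~S. Wu.
Private hypothesis selection.
In \emph{NeurIPS}, 2019. arXiv:1905.13229.

\bibitem[Duchi and Rogers(2019)]{DR19}
J.~Duchi and R.~Rogers.
Lower bounds for locally private estimation via communication complexity.
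In \emph{COLT}, 2019. arXiv:1902.00582.

\bibitem[Dwork et~al.(2006)]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, pages 265--284, 2006.

\bibitem[Hardt and Talwar(2010)]{HT10}
M.~Hardt and K.~Talwar.
On the geometry of differential privacy.
In \emph{STOC}, 2010.

\bibitem[Hoeffding(1963)]{Hoeffding63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30,
1963.

\bibitem[Joseph et~al.(2019)]{JKMW19}
M.~Joseph, J.~Kulkarni, J.~Mao, and Z.~S. Wu.
Locally private Gaussian estimation.
In \emph{NeurIPS}, 2019. arXiv:1811.08382.

\bibitem[Karwa and Vadhan(2018)]{KV18}
V.~Karwa and S.~Vadhan.
Finite sample differentially private confidence intervals.
In \emph{ITCS}, 2018. arXiv:1711.03908.

\bibitem[Mahpud and Sheffet(2025)]{MS25}
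B.~Mahpud and O.~Sheffet.
Differentially private learning of exponential distributions: Simple
algorithms and tight bounds.
arXiv:2510.00790, 2025.

\bibitem[Massart(1990)]{Massart90}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Annals of Probability}, 18(3):1269--1283, 1990.

\bibitem[McMillan et~al.(2022)]{MSU22}
A.~McMillan, A.~Smith, and J.~Ullman.
Instance-optimal differentially private estimation.
arXiv:2210.15819, 2022.

\bibitem[McSherry and Talwar(2007)]{MT07}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{FOCS}, 2007.

\bibitem[Smith(2011)]{Smith11}
A.~Smith.
Privacy-preserving statistical estimation with optimal convergence rates.
In \emph{STOC}, pages 813--822, 2011.

\end{thebibliography}

\appendix

\section{Missing Proofs}
\label{apx:proofs}

The three bounds of Lemma~\ref{lem:lower} come from Le Cam's two-point
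method, its private version by coupling \citep{KV18,ASZ21}, and a packing
argument \citep{HT10}.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Write $S_\lambda=[(1-\alpha)\lambda,(1+\alpha)\lambda]$. Iterating the
definition of DP gives group privacy: if $D$ and $D'$ differ in at most $h$
entries, then
$\Pr[\calM(D)\in S]\ge e^{-\epsilon h}\Pr[\calM(D')\in S]$.

For the first two bounds, let $\lambda=\lambda_{\min}$ and
$r=1+6\alpha\le4$. Since $(1-\alpha)r>1+\alpha$, the sets $S_\lambda$ and
$S_{r\lambda}$ are disjoint. Let $X\sim\Exp(\lambda)^n$ and
$Y\sim\Exp(r\lambda)^n$, and put $g(D)=\Pr[\calM(D)\in S_{r\lambda}]$.
Accuracy gives $\E g(X)\le\beta$ and $\E g(Y)\ge1-\beta$.

\emph{Sampling term.} Let $u$ and $v$ be the densities of $X$ and $Y$. By
direct integration and the Cauchy--Schwarz inequality,
\[
\left(\frac{2\sqrt r}{1+r}\right)^{n}=\int\sqrt{uv}
=\int g\sqrt{uv}+\int(1-g)\sqrt{uv}\ \le\ 2\sqrt\beta .
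\]
Also $\frac{(1+r)^2}{4r}=1+\frac{(r-1)^2}{4r}\le e^{9\alpha^2}$. Squaring
the display yields $e^{-9\alpha^2n}\le4\beta$.

\emph{Privacy term.} By Fact~\ref{fact:tv}, we can couple $X$ and $Y$ so
that each coordinate differs with probability at most $1-1/r\le6\alpha$. By
Markov's inequality, their Hamming distance $H$ exceeds $12\alpha n$ with
probability at most $1/2$. Group privacy then gives
\[
\beta\ \ge\ \E g(X)\ \ge\
e^{-12\epsilon\alpha n}\,\E\big[g(Y)\mathbf 1\{H\le12\alpha n\}\big]
\ \ge\ e^{-12\epsilon\alpha n}\big(\tfrac12-\beta\big)
\ \ge\ \tfrac14e^{-12\epsilon\alpha n}.
\]

\emph{Range term.} Let $J=\lfloor L/\ln4\rfloor\ge1$ and
$\lambda_j=4^j\lambda_{\min}$ for $0\le j\le J$. The sets $S_{\lambda_j}$
are disjoint. Any two datasets differ in at most $n$ entries. So on samples
from $\Exp(\lambda_0)$, the output falls in each $S_{\lambda_j}$ with
probability at least $e^{-\epsilon n}(1-\beta)$. Summing over $j\ge1$ gives
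$\beta\ge Je^{-\epsilon n}(1-\beta)$, and hence $e^{\epsilon n}\ge9J$.
Finally, $9J\ge2+L$ because $L<(J+1)\ln4\le3J$.
\end{proof}

\end{document}
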